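# On the Exact Distributed Complexity of Triangle and Subgraph Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the enumeration of small subgraphs of an $n$-vertex graph by $k$ machines that are pairwise connected by links of bandwidth $B$. Pandurangan, Robinson, and Scquizzato showed that triangle enumeration needs $\Omega(n^2/(Bk^{5/3}))$ rounds. We ask how much compression, coding, and randomization can still save, and determine the worst-case complexity up to a factor $1+o(1)$.

Our main contribution is a *Sharp Lower Bound Theorem*, an inequality on the information held by all the machines together. Suppose that $k\le n$, that $k$ and $B$ tend to infinity, that $B\le\operatorname{polylog}n$, and that the vertex partition is balanced. We show the following results.

- *Triangle enumeration* takes $(\frac12+o(1))\,n^2/(Bk^{5/3})$ rounds. In the congested clique this is $(\frac12+o(1))\,n^{1/3}/B$.
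- *Enumeration of the induced copies of any fixed graph* on $s\ge3$ vertices takes $(\frac12+o(1))\,n^2/(Bk^{1+2/s})$ rounds.
- *The message–round tradeoff* of these problems is also determined up to a factor $1+o(1)$, for running times $o(n^2/(Bk))$.

The upper bounds are deterministic. The lower bounds hold for arbitrary randomized algorithms, even those that succeed on a uniformly random graph with probability only $2^{-o(n^2)}$. The usual argument about the machine with the largest output cannot give the constant $\frac12$ on this input: with lossy compression, one machine can produce its share of the triangles at the smaller constant $0.468$.

## 1 Introduction

Polynomial lower bounds are rare in models where every machine can talk to every other. Triangle enumeration is the best-known exception. Pandurangan, Robinson, and Scquizzato [14] proved that it requires $\Omega(n^2/(Bk^{5/3}))$ rounds in the $k$-machine model, and $\Omega(n^{1/3}/B)$ rounds in the congested clique (see also [12]).

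The known algorithms with this order of complexity do much more than the problem asks. They deliver every triple of vertices, with all three of its adjacency bits, to some machine. Yet in a random graph seven triples out of eight are not triangles. A machine needs to know only edges, never non-edges, and it can leave some edges to other machines. Each of these facts suggests a saving.

This paper shows that, to first order, no saving is possible. Enumerating the triangles costs as much as showing every triple to some machine, and the same holds for every induced subgraph. This is not a formal consequence of entropy counting. Lossy descriptions are strictly more efficient for a single machine, and on very dense random graphs they are more efficient for the machines together (Section 2.5).

### 1.1 The Model

We use the $k$-machine model [13, 14]. In each synchronous round, every machine may send a message of at most $B$ bits to every other machine. Local computation is free. The input is an undirected graph on $[n]$. Each vertex is placed, with its incident edges, on one machine, and this placement is known to all.

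A placement is *balanced* if every machine hosts $O(n/k+\log n)$ vertices. The random vertex partition of [14] is balanced with high probability. The *congested clique* is the case $k=n$ with one vertex per machine.

Fix a graph $H$ on $s\ge3$ vertices. In *$H$-enumeration*, each induced copy of $H$ must be output by at least one machine, and nothing else may be output. A copy is reported by its vertices and its edges. Triangles, open triads, and cliques are special cases.

All asymptotics are for fixed $H$ and $n\to\infty$. Throughout the statements about algorithms we assume
$$k\le n,\qquad k\to\infty,\qquad B\to\infty,\qquad B\le\operatorname{polylog}n. \tag{1}$$

### 1.2 Our Results

The following hold under (1), for every balanced placement.

**1. Round Complexity.** The worst-case complexity of $H$-enumeration is
$$\Big(\frac12+o(1)\Big)\frac{n^2}{B\,k^{1+2/s}}$$
rounds, for both deterministic and randomized algorithms (Theorems 2 and 3). If $\frac12$ is replaced by a smaller constant, every algorithm succeeds on $G_{n,1/2}$ with probability $2^{-\Omega(n^2)}$. Up to the constant in the exponent, this is the probability of guessing the whole input.

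**2. Message–Round Tradeoff.** An algorithm that uses $T\le n^2$ rounds and $M$ messages satisfies
$$B\,(kT)^{1-2/s}M^{2/s}\ge\Big(\frac12-o(1)\Big)n^2 .$$
This is asymptotically attained for all $T$ from the optimal running time up to $o(n^2/(Bk))$. For triangles, the optimal number of messages in this range is $(1+o(1))\,n^3/\sqrt{8B^3kT}$.

For triangles and cliques, the order of magnitude of the round complexity was already known. What is new is the exact asymptotics for unrestricted algorithms, and the collapse of the success probability just below it.

### 1.3 Overview of Techniques

**Lower Bounds.** The proofs in [12, 14] pick a machine that outputs a $1/k$ share of the triangles of $G_{n,1/2}$, and charge one bit for each edge of those triangles. With the best constants, this counting gives $\frac18$ in place of $\frac12$.

The true price of learning a fraction $q$ of the edges is $R(q)$ bits per vertex pair, for a function $R$ defined in Section 1.5. For $q$ slightly below $1$ we have $R(q)<q^2$. A machine therefore finds more triangles with the same number of bits by learning a larger subgraph imperfectly. We must show that the triangles it misses cost the other machines at least as much as it saves.

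We first pass to a large set of inputs on which the knowledge about the different pairs of a typical $s$-set is nearly independent. Each machine then covers a *box* in a product space, and the boxes must cover nearly all of that space. We prove that such a cover is never cheaper than the single full box. Finner's inequality sums this local statement over all $s$-sets.

Conditioning to remove dependence is a known idea, called wringing in information theory [2] and correlation rounding in algorithms [4]. Our version is an extremal choice that treats all the machines at once, although together they receive far more bits than the input contains.

**Upper Bounds.** We follow the partition scheme of [8] and the use of proxies in [14]. The vertex sets are taken from affine hyperplanes, a standard covering design (see [11]).

### 1.4 Related Work

Dolev, Lenzen, and Peled [8] gave the $O(n^{1-2/s}/\log n)$-round congested clique algorithm for $B=\Theta(\log n)$. The triangle lower bound is due to Pandurangan et al. [14] and Izumi and Le Gall [12]. Fischer et al. [10] extended it to larger cliques. The paper [14] also shows that round-optimal triangle enumeration needs $\tilde\Omega(n^2k^{1/3})$ messages. Later work treats sparse inputs [6] and the CONGEST model [5]. None of these results identifies a leading constant.

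Sharp constants have been studied for restricted algorithms. The closest result is by Afrati et al. [1], who prove the counterpart of our triangle tradeoff when each triple must be assigned in advance to a reducer that receives its three inputs. Similarly, [3] gives tight constants for the classical matrix multiplication algorithm. Our lower bound makes no assumption about the content of the messages.

### 1.5 Preliminaries

Logarithms are to base $2$, and $h$ is the binary entropy function. We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. Put $N=\binom n2$ and $d=\binom s2$. The letter $e$ ranges over vertex pairs, $G_e$ is the adjacency bit of $e$, and $S$ ranges over $s$-sets of vertices.

**Standard Inequalities.** Pinsker's inequality bounds the squared total variation distance by the relative entropy. Shearer's inequality [7] shows that, for any random graph $G$, the average of $\mathbb H[G[S]]$ over $S$ is at least $\frac dN\mathbb H[G]$. Finner's inequality [9] gives, for nonnegative numbers $r_e$,
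$$\sum_S\prod_{e\subset S}r_e^{1/(s-1)}\le\frac1{s!}\Big(2\sum_e r_e\Big)^{s/2}. \tag{2}$$

**The Price of One-Sided Knowledge.** Let $X$ be a random bit and fix $b\in\{0,1\}$. Suppose that a flag is raised with probability $q$ when $X=b$, and is never raised otherwise. If $X$ is fair, the mutual information between $X$ and the flag is
$$R(q)=h(q/2)-\tfrac12h(q)=1-\tfrac12\big[(1+\xi)\log(1+\xi)-\xi\log\xi\big],\qquad \xi=1-q. \tag{3}$$
If instead $\Pr[X=b]=p$, the mutual information is concave in $p$, and hence is at least
$$2\min\{p,1-p\}\,R(q). \tag{4}$$

Differentiating (3) gives
$$R'(q)=\frac12\log\frac{2-q}{1-q},\qquad R''(q)=\frac1{2\ln2\,(1-q)(2-q)}.$$
Thus $R(q)=\sum_{m\ge1}c_mq^m$ with $c_m\ge0$, $c_1=\frac12$, and $\sum_m c_m=1$. In particular,
$$q/2\le R(q)\le q(1+q)/2. \tag{5}$$

## 2 Lower Bounds

### 2.1 A Sharp Lower Bound Theorem

A *partial graph* is a vector $Y\in\{0,1,*\}^N$. It *specifies* the pair $e$ if $Y_e\ne *$, and it *covers* $S$ if it specifies all the pairs in $S$. It is *consistent* with $G$ if $Y_e\in\{G_e,*\}$ for all $e$.

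**Theorem 1 (Sharp Lower Bound Theorem).** *Fix a graph $H$ on $s\ge3$ vertices. Let $k\le n$, and let $\mathcal G$ be a set of $2^{N-o(n^2)}$ graphs on $[n]$. Suppose that each $G\in\mathcal G$ is given consistent partial graphs $Y_1(G),\dots,Y_k(G)$ such that:*

1. *the map $Y_i$ takes at most $2^{L_i}$ values on $\mathcal G$;*
2. *for every $G\in\mathcal G$, all but $o(n^s)$ of the $s$-sets that induce $H$ in $G$ are covered by some $Y_i(G)$.*

*Then*
$$\sum_{i=1}^k(2L_i)^{s/2}\ge(1-o(1))\,n^s .$$

**Intuition.** With $L_i$ bits, a machine can store the whole subgraph on $\sqrt{2L_i}$ vertices. These vertices contain about a fraction $(2L_i)^{s/2}/n^s$ of all $s$-sets. The theorem says that these fractions must sum to at least $1-o(1)$, whatever the machines actually store.

Section 2.2 proves the inequalities about boxes, and Section 2.3 proves the theorem.

### 2.2 Covering by Boxes

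A *box* in a product of $d$ finite probability spaces is a product of $d$ sets, called its sides. If the sides have measures $q_1,\dots,q_d$, the *volume* of the box is $\prod_jq_j$ and its *weight* is $\prod_jR(q_j)^{1/(s-1)}$. The weight can be smaller than the volume. We show that a cover nevertheless has total weight at least $1$.

We start with some one-variable estimates. Let $w=\sqrt R$.

**Lemma 1.**

- *(a) $w(q)\ge0.966\,q$ on $[0,1]$.*
- *(b) $w(q)\ge1.072\,q$ on $[0,0.56]$.*
- *(c) $w(q)\ge0.83\,q+0.115$ on $[0.06,1]$.*
- *(d) $1-R(1-\xi)\le1.15\,\xi^{2/3}$ for $0\le\xi\le0.09$.*
- *(e) $q-w(q)\le0.34\sqrt{1-q}$ on $[0,1]$.*

*Proof.* In (a)–(c), let $D$ be $R$ minus the square of the right-hand side. Since $R''$ is increasing, $D$ is first concave and then convex. Since $R''(0.8)>3$, the convex part includes $[0.8,1]$.

For (a), we have $R(8/9)=0.73944\ldots$ and $R'(8/9)=1.66096\ldots$, so $D(8/9)>0.0021>|D'(8/9)|$. For (c), we have $R(0.8)=0.60998\ldots$ and $R'(0.8)=1.29248\ldots$, so $D(0.8)>0.003>|D'(0.8)|$. In each case the tangent is positive on $[0,1]$, so $D>0$ on the convex part. On the concave part it remains to check the left endpoint. There $D(0)=0$ in (a), and $D(0.06)\ge0.03-0.165^2>0$ in (c).

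For (b), $R''(0.56)<2$, so $D$ is concave on $[0,0.56]$. Also $D(0)=0$ and $R(0.56)>0.3606>(1.072\cdot0.56)^2$.

For (d), formula (3) gives $1-R(1-\xi)\le\frac\xi2\log(3/\xi)$ in this range, and $\xi^{1/3}\log(3/\xi)<2.3$ for all $\xi>0$.

For (e), put $\xi=1-q$. If $\xi\ge0.01$, use (a). Otherwise $1+w(q)\ge1.9$, so (d) gives $1-w(q)\le1.15\,\xi^{2/3}/1.9\le0.34\sqrt\xi$. ∎

**Lemma 2.** *Let $s=3$. If a family of boxes covers all but measure $\eta$ of the product space, then its total weight is at least $1-2\sqrt\eta$.*

*Proof.* The claim is immediate if every box has weight at least its volume. Otherwise, fix a box $A=A_1\times A_2\times A_3$ of the family whose weight is less than its volume. Since $1.072\cdot0.966^2>1$, Lemma 1(a,b) shows that each side of $A$ has measure greater than $0.56$.

We construct a product probability measure $\nu$ such that
$$\text{weight}(A)\ge\nu(A),\qquad\text{weight}(C)\ge\nu(C\setminus A)\quad\text{for every box }C. \tag{6}$$

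*The new measure.* Consider axis $j$, with measure $\mu_j$. Let $q=\mu_j(A_j)$ and $\theta=\max\{0,q-w(q)\}$. Obtain $\nu_j$ from $\mu_j$ by moving mass $\theta$ from $A_j$ to its complement, proportionally to $\mu_j$ within each of the two sets. (If $q=1$, then $\theta=0$ and nothing moves.) Then $\nu_j(A_j)\le w(q)$, so $\nu=\nu_1\times\nu_2\times\nu_3$ satisfies the first part of (6).

*One side of another box.* Let $C_j$ have $\mu_j$-measure $x$. Put $\alpha=\nu_j(C_j\cap A_j)$ and $\beta=\nu_j(C_j\setminus A_j)$. We claim that
$$w(x)\ge0.958(\alpha+\beta),\qquad w(x)\ge0.83\,\alpha+1.09\,\beta. \tag{7}$$

If $x\le0.06$, then Lemma 1(e) gives
$$\alpha+\beta\le x+\theta\min\Big\{1,\frac x{1-q}\Big\}\le x+0.34\sqrt x\le0.59\sqrt x .$$
By (5), $w(x)\ge\sqrt{x/2}\ge1.09(\alpha+\beta)$, which implies (7).

Now let $x\ge0.06$. The density of $\nu_j$ with respect to $\mu_j$ is at least $0.966$, so $\alpha+\beta\le0.034+0.966x$. Averaging Lemma 1(a) and (c) with coefficients $0.71$ and $0.29$ gives $w(x)\ge0.033+0.926x$. The first inequality in (7) follows.

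For the second, use $\alpha+\beta\le x+\theta$ and $\beta\le1-q+\theta$ to get
$$0.83\,\alpha+1.09\,\beta\le0.83x+1.09\,\theta+0.26(1-q).$$
By Lemma 1(c), either $\theta=0$ or $\theta\le0.17q-0.115$. Since $q>0.56$, in both cases $1.09\,\theta+0.26(1-q)\le0.115$. Lemma 1(c), applied to $x$, completes the proof of (7).

*All three sides.* Let $C$ be a box with $\nu(C)>0$. Put
$$t_j=\frac{\nu_j(C_j\cap A_j)}{\nu_j(C_j)},\qquad u_j=\frac{w(\mu_j(C_j))}{\nu_j(C_j)},\qquad t_j'=\min\{t_j,\tfrac12\}.$$
By (7), $u_j\ge\max\{0.958,\ 1.09-0.26\,t_j\}\ge1.09-0.264\,t_j'$. Hence
$$\prod_ju_j+\prod_jt_j\ge\prod_j(1.09-0.264\,t_j')+\prod_jt_j' .$$
The right-hand side is multilinear, so its minimum over $[0,\frac12]^3$ is attained at a corner. At a corner with a zero coordinate it is at least $1.09\cdot0.958^2>1$. At the remaining corner it equals $0.958^3+\frac18>1$. Multiplying by $\nu(C)$ proves the second part of (6).

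*The uncovered set.* By (6), the total weight is at least the $\nu$-measure of the union of the boxes. By Lemma 1(e), the density of each $\nu_j$ has second moment
$$1+\frac{\theta^2}{q(1-q)}\le1+\frac{0.34^2}{0.56}<1.21$$
(or $1$, if $q=1$). By Cauchy–Schwarz, the uncovered set has $\nu$-measure at most $\sqrt{1.21^3\eta}\le2\sqrt\eta$. ∎

For larger $s$ we need no information on how the boxes overlap.

**Lemma 3.** *Let $s\ge4$. If a family of boxes has total volume at least $1-\eta$, then its total weight is at least $1-\eta^{1/3}$.*

*Proof.* Let $\psi(x)=-\ln R(\exp(-x))$. This function is concave, because the coefficients $c_m$ are nonnegative.

We first show that $\psi(x)/\sqrt x$ is nondecreasing. With $q=\exp(-x)$, this says that $2xqR'(q)\ge-R(q)\ln R(q)$. For $q\le\frac12$, it follows from $qR'\ge R$ and $\psi(x)\le x+\ln2\le2x$. For $q\ge\frac12$, put $\xi=1-q$. By (3) and $R'(\frac12)>0.79$,
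$$1-R=\xi R'+\tfrac12\log(1+\xi)\le2\xi R'.$$
Also $\sqrt R\le2q/(1+q)$, by (5) and the inequality $(1+q)^3\le8q$ on $[\frac12,1]$. Using $-\ln R\le(1-R)/\sqrt R$ and $x\ge2\xi/(1+q)$, we obtain
$$-R\ln R\le\sqrt R\,(1-R)\le\frac{4q\xi R'}{1+q}\le2xqR' .$$

Now consider a box of volume $v=\exp(-x)>0$. By concavity and the monotonicity just proved,
$$-\ln(\text{weight})\le\frac s2\,\psi(x/d)\le\frac s2\sqrt{\frac6d}\;\psi(x/6)\le2\psi(x/6).$$
So the weight is at least $f(v):=R(v^{1/6})^2$. Adding one more volume $\eta$ increases the sum of the values of $f$ by at most $\eta^{1/3}$. It therefore suffices to show that $\sum_iv_i\ge1$ implies $\sum_if(v_i)\ge1$.

Lemma 1(a) gives $f(v)\ge0.87\,v^{2/3}$, which is at least $v$ for $v\le0.65$. We are done unless some volume equals $1-u$ with $u\le0.35$. In that case $1-(1-u)^{1/6}\le u/5$, so Lemma 1(d) gives
$$f(1-u)\ge1-2.3\,(u/5)^{2/3}\ge1-0.87\,u^{2/3}.$$
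The other volumes sum to at least $u$. By subadditivity of $v^{2/3}$, they contribute at least $0.87\,u^{2/3}$. ∎

### 2.3 Proof of the Sharp Lower Bound Theorem

We may assume that $\sum_iL_i^{s/2}=O(n^s)$. We may also raise every $L_i$ to at least $n^{2-2/s}/\log n$, since this adds $o(n^s)$ to the sum. By Hölder's inequality and $k\le n$,
$$\sum_iL_i=O(n^{3-2/s}),\qquad\sum_i\sqrt{L_i}=O(n^{2-1/s}). \tag{8}$$
For a nonempty set $\mathcal F$ of graphs, let $\operatorname{def}(\mathcal F)=N-\log|\mathcal F|$. Put $a_i=8\sqrt{L_i}\log n$.

**Fixing the Vertex Sets.** A machine may choose which vertices to work on after seeing its messages. We first remove this freedom.

**Lemma 4.** *We may assume, keeping the premises of Theorem 1, that each $Y_i$ specifies only pairs inside a fixed set $V_i$ of at most $a_i$ vertices.*

*Proof.* Call a pair *frozen* in $\mathcal F$ if all the graphs of $\mathcal F$ agree on it. The number $\phi(\mathcal F)$ of frozen pairs is at most $\operatorname{def}(\mathcal F)$. Choose a nonempty $\mathcal F\subseteq\mathcal G$ that minimizes $2\operatorname{def}(\mathcal F)-\phi(\mathcal F)$. Then
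$$\phi(\mathcal F)\le\operatorname{def}(\mathcal F)\le2\operatorname{def}(\mathcal G)=o(n^2).$$

Suppose that a value of $Y_i$ specifies more than $4L_i$ pairs that are not frozen. Restricting to that value freezes them, so by minimality the value occurs on at most a fraction $2^{-2L_i}$ of $\mathcal F$. Discard the graphs on which some $Y_i$ takes such a value. This loses at most a fraction $\sum_i2^{-L_i}=o(1)$ of $\mathcal F$. Erase the pairs frozen in $\mathcal F$ from every $Y_i$. This uncovers $o(n^s)$ sets, and each $Y_i$ now specifies at most $4L_i$ pairs.

Let $\deg_i(v)$ be the number of pairs at $v$ that $Y_i(G)$ specifies, and let
$$V_i(G)=\{v:\deg_i(v)\ge\sqrt{L_i}/\log n\}.$$
Then $|V_i(G)|\le a_i$. Erase from $Y_i(G)$ all pairs not inside $V_i(G)$. The number of sets that this uncovers is at most
$$\sum_i\sum_{v\notin V_i(G)}\deg_i(v)^{s-1}\le\sum_i8L_i\Big(\frac{\sqrt{L_i}}{\log n}\Big)^{s-2}=o(n^s).$$
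The new $Y_i$ is a function of the old one, so it takes at most $2^{L_i}$ values.

By (8), the tuple $(V_1(G),\dots,V_k(G))$ takes at most $\prod_i(n+1)^{a_i}=2^{o(n^2)}$ values. Restrict to the most frequent one. ∎

**Removing Dependence.** An *array* on a vertex set $V$ is a family $X=(X_e)_{e\subset V}$ of functions of $G$. We use the following arrays.

- If $s=3$, there is one array, on $[n]$, with entries $X_e=(G_e,Y_{1,e},\dots,Y_{k,e})$.
- If $s\ge4$, there is one array for each $i$, on $V_i$, with entries $X_e=Y_{i,e}$.

Under any distribution on $\mathcal G$, the entropies of all the entries of all the arrays sum to at most
$$\Sigma:=N+\sum_ia_i^2=O(n^{3-2/s}\log^2n).$$
Put $\lambda=n^{-1+3/(2s)}$, so that $\lambda\Sigma=o(n^2)$.

**Lemma 5.** *There are $\eta=o(1)$ and $\mathcal F\subseteq\mathcal G$ with $\operatorname{def}(\mathcal F)=o(n^2)$ such that, for $G$ uniform on $\mathcal F$, every function $Z$ of $G$ satisfies*
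$$\sum_e\mathbb I[G_e;Z]+\lambda\sum_X\sum_e\mathbb I[X_e;Z]\le(1+\eta)\,\mathbb H[Z]. \tag{9}$$

*Proof.* Let $\eta=\sqrt{\operatorname{def}(\mathcal G)+\lambda\Sigma}\,/n$. Choose a nonempty $\mathcal F\subseteq\mathcal G$ that minimizes
$$\Phi(\mathcal F)=(1+\eta)\operatorname{def}(\mathcal F)-\sum_e\big(1-\mathbb H[G_e]\big)+\lambda\sum_X\sum_e\mathbb H[X_e],$$
where $G$ is uniform on $\mathcal F$. Subadditivity of entropy gives $\sum_e(1-\mathbb H[G_e])\le\operatorname{def}(\mathcal F)$. Hence
$$\eta\operatorname{def}(\mathcal F)\le\Phi(\mathcal F)\le\Phi(\mathcal G)\le2\eta^2n^2,$$
and so $\operatorname{def}(\mathcal F)=o(n^2)$.

Conditioned on $Z=z$, the graph is uniform on a subset $\mathcal F_z$. The expectation of $\Phi(\mathcal F_Z)-\Phi(\mathcal F)$ is exactly the right-hand side of (9) minus the left-hand side. It is nonnegative by minimality. ∎

From now on, $G$ is uniform on $\mathcal F$. For an array $X$ on $V$ and $S\subseteq V$, let $\varepsilon_X(S)$ be the total variation distance between the law of $(X_e)_{e\subset S}$ and the product of its marginals. Put $\varepsilon_X(S)=0$ if $S\not\subseteq V$.

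**Lemma 6.** $\sum_S\sum_X\varepsilon_X(S)=o(n^s)$.

*Proof.* Fix an array $X$ on $V$. For an $(s-2)$-set $U\subseteq V$, let $Z_U$ list the entries of $X$ at the pairs that meet $U$. Every pair of $S$ other than $e$ meets $S\setminus e$. Pinsker's inequality and the chain rule therefore give
$$\varepsilon_X(S)^2\le\sum_{e\subset S}\mathbb I[X_e;Z_{S\setminus e}].$$
Sum over $S$ and apply (9) to each $Z_U$. A pair meets at most $2|V|^{s-3}$ sets $U$, so
$$\sum_S\varepsilon_X(S)^2\le\frac2\lambda\sum_U\mathbb H[Z_U]\le\frac4\lambda|V|^{s-3}\sum_e\mathbb H[X_e].$$

For $s=3$, this is at most $4\Sigma/\lambda=O(n^{17/6}\log^2n)=o(n^3)$, and Cauchy–Schwarz gives the claim.

For $s\ge4$, the entries of the $i$-th array have total entropy at most $a_i^2$. Cauchy–Schwarz gives $\sum_S\varepsilon_X(S)\le2a_i^s/\sqrt{\lambda a_i}$. The claim follows because $\lambda a_i\ge n^{1/(2s)}$ and $\sum_ia_i^s=O(n^s\log^sn)$. ∎

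**Good Sets.** By Markov's inequality, all but $o(n^s)$ sets $S$ have the following three properties, with a common $o(1)$ term. We call these sets *good*.

1. $\sum_X\varepsilon_X(S)=o(1)$. This uses Lemma 6.
2. The probability that $S$ induces $H$ but is not covered is $o(1)$. This uses the second premise of the theorem.
3. The law of $G[S]$ is within total variation distance $o(1)$ of uniform. This uses $\mathbb H[G]=N-o(n^2)$ and the inequalities of Shearer and Pinsker.

Put $r_{i,e}=\mathbb I[G_e;Y_i]$.

**Lemma 7.** *Every good set $S$ satisfies $\sum_i\prod_{e\subset S}r_{i,e}^{1/(s-1)}\ge1-o(1)$.*

*Proof.* Fix bits $(b_e)_{e\subset S}$ that describe a copy of $H$ on $S$, and let
$$q_{i,e}=\Pr[Y_{i,e}=b_e\mid G_e=b_e].$$
By consistency, the event $Y_{i,e}=b_e$ never occurs when $G_e\ne b_e$. By (4) and property 3, $r_{i,e}\ge(1-o(1))R(q_{i,e})$. It remains to show that
$$\sum_i\prod_{e\subset S}R(q_{i,e})^{1/(s-1)}\ge1-o(1). \tag{10}$$

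Let $s=3$. Sample the three entries $X_e$ independently from their marginals. By properties 1 and 2, the probability that $G_e=b_e$ for all three pairs, while no $i$ specifies all three, is $o(1)$. Condition each entry on $G_e=b_e$, an event of probability $\frac12+o(1)$. In the resulting product space, the event that $i$ specifies all three pairs is a box whose sides have measures $q_{i,e}$. These boxes cover measure $1-o(1)$, so Lemma 2 gives (10).

Let $s\ge4$. By the three properties and a union bound,
$$2^{-d}-o(1)\le\sum_i\Pr[Y_{i,e}=b_e\text{ for all }e\subset S]\le\big(2^{-d}+o(1)\big)\sum_i\prod_{e\subset S}q_{i,e}+o(1).$$
Thus the volumes sum to at least $1-o(1)$, and Lemma 3 gives (10). ∎

Taking $Z=Y_i$ in (9) gives $\sum_er_{i,e}\le(1+\eta)L_i$. Summing Lemma 7 over the good sets and applying (2), we obtain
$$(1-o(1))\binom ns\le\sum_i\sum_S\prod_{e\subset S}r_{i,e}^{1/(s-1)}\le\frac1{s!}\sum_i\big(2(1+\eta)L_i\big)^{s/2}.$$
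This proves Theorem 1. ∎

### 2.4 A Lower Bound for Subgraph Enumeration

**Theorem 2.** *Assume (1) and fix a balanced placement. Consider a randomized algorithm, possibly with shared randomness, that uses at most $T\le n^2$ rounds and at most $M$ messages. Suppose that on $G_{n,1/2}$, with probability at least $2^{-o(n^2)}$, it outputs all but $o(n^s)$ of the induced copies of $H$ and no false copy. Then*
$$B\,(kT)^{1-2/s}M^{2/s}\ge\Big(\frac12-o(1)\Big)n^2 .$$
*In particular, $T\ge(\frac12-o(1))\,n^2/(Bk^{1+2/s})$.*

*Proof.* Fix the random bits so that the algorithm succeeds on $2^{N-o(n^2)}$ graphs. Let $m_i$ be the number of messages that machine $i$ receives. The vector $(m_1,\dots,m_k)$ takes at most $(kT+1)^k=2^{o(n^2)}$ values. Let $\mathcal G$ consist of the successful graphs with the most frequent vector.

Let $Y_i(G)$ specify the edges and non-edges of the copies output by machine $i$. These partial graphs are consistent with $G$ and satisfy the second premise of Theorem 1.

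The value of $Y_i$ is determined by the machine's input and by the messages it receives. The input has $L_0=O(n^2/k+n\log n)$ bits. For the messages, including their links and rounds, there are at most $\binom{kT}{m_i}2^{(B+1)m_i}$ possibilities. Put $x_i=m_i/(kT)\le1$. Since $h(x)=O(x^{2/3})$ and $x\le x^{2/3}\le x^{2/s}$ on $[0,1]$, we can take
$$L_i=L_0+kT\,(B+O(1))\,x_i^{2/s}.$$

Theorem 1 and Minkowski's inequality give
$$\Big(\frac12-o(1)\Big)n^2\le\Big(\sum_iL_i^{s/2}\Big)^{2/s}\le k^{2/s}L_0+kT\,(B+O(1))\Big(\frac M{kT}\Big)^{2/s}.$$
By (1), $k^{2/s}L_0=o(n^2)$ and $B+O(1)=(1+o(1))B$. This proves the first inequality. The second follows from $M\le k^2T$. ∎

The theorem applies along every subsequence of values of $n$. Hence an algorithm that beats the round bound by a constant factor succeeds with probability $2^{-\Omega(n^2)}$.

The theorem also covers bounded-error algorithms under the random vertex partition. Such an algorithm succeeds with constant probability on some balanced placement.

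### 2.5 What Lossy Descriptions Can Do

The next proposition shows why the proof has to consider the machines together, and why it depends on the particular function $R$.

**Proposition 1.**

- *(a) Let $k\le n$ and $k\to\infty$. There is a map $G\mapsto Y(G)\subseteq G$ with at most $2^{0.468\,n^2/k^{2/3}}$ values such that, with probability $1-o(1)$ over $G_{n,1/2}$, the graph $Y(G)$ contains a fraction $(1-o(1))/k$ of the triangles of $G$.*
- *(b) Let $\xi>0$ be a small constant and let $n$ be large. There are $k=O(\log(1/\xi))$ maps $G\mapsto Y_i(G)\subseteq G$, each with $2^{O(\xi n^2)}$ values, that cover all the triangles of $G_{n,1-\xi}$ with probability at least $\frac13$.*

*Proof.* We use the random covering argument of rate–distortion theory. Fix $p,q\in(0,1)$ and a set of $b$ pairs. Draw a public list of independent, uniformly random subsets of size $\lfloor pqb\rfloor$.

With probability $1-o(1)$, the graph $G_{n,p}$ has $(p+o(1))b$ edges among these pairs. Each listed subset then consists entirely of edges with probability $2^{-(R_p(q)+o(1))b}$, where
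$$R_p(q)=h(pq)-p\,h(q).$$
So, with probability $1-o(1)$, the index of the first such subset has at most $(R_p(q)+o(1))b$ bits. This subset is a uniform sample of a fraction $q+o(1)$ of the edges. In both parts, the lists can be fixed at the end by averaging.

(a) Take $p=\frac12$ and $q=\frac89$, and use the pairs inside a set of $\lceil n/(qk^{1/3})\rceil$ vertices. The sample is a uniformly random graph of density $q/2+o(1)$ on this set. It contains $(1+o(1))\,n^3/(48k)$ triangles with probability $1-o(1)$, while $G$ contains $(1+o(1))\,n^3/48$. The bound on the number of values follows from $R(q)/(2q^2)=0.46793\ldots$

(b) Take $p=1-\xi$ and $q=0.9$, so that $R_p(q)=O(\xi)$. Draw $k=\lceil C\log(1/\xi)\rceil$ independent samples of the whole graph, for a large constant $C$. By a Chernoff bound, an edge is missing from at least $k/3$ samples with probability at most $\xi^2$.

With probability at least $\frac12$ there are at most $2\xi^2N$ such edges. Add them to every sample, at a cost of $O(\xi n^2)$ bits each. Every edge is now missing from fewer than $k/3$ samples, so any three edges lie in a common sample. ∎

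By part (a), an argument on $G_{n,1/2}$ that uses only the number of bits received and triangles output by one machine cannot prove a constant above $0.468$.

Part (b) refutes the natural extension of Theorem 1 to $G_{n,p}$. That extension would read $\sum_i(2L_i/h(p))^{3/2}\ge(1-o(1))n^3$. For $p=1-\xi$, the left-hand side can be as small as $O\big(n^3/\sqrt{\log(1/\xi)}\big)$.

## 3 Upper Bounds

We now match Theorem 2. The parameter $\kappa$ bounds the number of machines that produce output.

**Theorem 3.** *Assume (1), and let $\kappa\le k$ with $\kappa\to\infty$. For every balanced placement there is a deterministic algorithm for $H$-enumeration that uses at most*
$$\Big(\frac12+o(1)\Big)\frac{n^2}{Bk\,\kappa^{2/s}}\ \text{ rounds}\qquad\text{and}\qquad\Big(\frac12+o(1)\Big)\frac{n^2\kappa^{1-2/s}}B\ \text{ messages}.$$

*Proof.* Put $P=n^2/(2\kappa^{2/s})$. By (1), we have $n^2/k+n\log n=o(P)$ and $P/(kB)\ge n^{1/3}/\operatorname{polylog}n$.

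*The vertex sets.* Let $\ell$ be the largest prime with $\ell+\ell^2+\dots+\ell^s\le\kappa$. By the prime number theorem, $\ell=(1-o(1))\kappa^{1/s}$. The space $\mathbb F_\ell^s$ has exactly $\ell+\dots+\ell^s$ affine hyperplanes. Assign each of them to a different machine, called its *collector*.

Map the vertices to points of $\mathbb F_\ell^s$ so that every hyperplane receives $(1+o(1))n/\ell$ vertices. A random map has this property by a Chernoff bound, and we fix one such map. Each collector will learn the adjacency bits of the $(1+o(1))P$ pairs in its hyperplane. Any $s$ points lie on a common hyperplane, so every induced copy of $H$ is seen by some collector, which outputs it.

*The routing.* For each vertex $u$, split the bits $G_{\{u,v\}}$ with $v>u$ into at most $\lceil n/B\rceil$ packets of at most $B$ bits. Assign each packet to an independent, uniformly random *proxy* machine. The algorithm has two phases.

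1. Each machine sends its packets to their proxies. By balance and a Chernoff bound, with high probability every link carries
$$O\Big(\frac{n^2/k+n\log n}{kB}+\log n\Big)=o\Big(\frac P{kB}\Big)$$
packets. This phase uses $O(n^2/B)=o(\kappa P/B)$ messages.
2. Each proxy sends each collector the bits that the collector needs, packed into messages of $B$ bits. The number of bits on a link is a sum of independent variables in $[0,B]$ with mean $(1+o(1))P/k$. With high probability it is $(1+o(1))P/k$ on all these links. This phase uses $(1+o(1))P/(kB)$ rounds and at most $(1+o(1))\kappa P/B$ messages.

The loads do not depend on the graph, so we can fix in advance an assignment of proxies for which both bounds hold. Every receiver then knows which bits arrive in which order, and no headers are needed. ∎

Taking $\kappa=k$ and applying Theorem 2 gives our main result.

**Corollary 1.** *Under (1) and any balanced placement, the deterministic and the bounded-error round complexity of $H$-enumeration are both $(\frac12+o(1))\,n^2/(Bk^{1+2/s})$. In the congested clique with $B\to\infty$ and $B\le\operatorname{polylog}n$, both are $(\frac12+o(1))\,n^{1-2/s}/B$.*

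For every other admissible $\kappa$, the two bounds of Theorem 3 also meet the first inequality of Theorem 2 with asymptotic equality. This gives the tradeoff stated in Section 1.2.

## 4 Conclusions

We determined the leading constant in the triangle enumeration bound of [14], under the assumptions (1). We did the same for every induced subgraph and for the message–round tradeoff. In the worst case, no use of coding or randomization gains a constant factor over sending plain adjacency matrices.

Two questions remain. The first is the exact complexity on $G_{n,p}$ for other values of $p$, where Proposition 1(b) shows that lossy descriptions must be taken into account. The second concerns copies that need not be induced, such as cycles. A machine that reports such a copy need not know all the pairs of its vertex set, so Theorem 1 does not apply.
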